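# A Nearly Tight $d^2$ Lower Bound for Efficient Few-Epoch Contextual Dueling Bandits with Bilinear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Schapire solve contextual dueling bandits with a few epochs of offline regression in two settings: finitely many arms with idempotent best responses, and continuous actions with linear scores. We determine how far this approach extends to a model containing both, namely skew-symmetric bilinear preferences on a convex set in $\mathbb R^d$ that is accessed through a linear optimization oracle.

Let $\Lambda$ bound the log-size of the preference class and exceed a polylogarithmic threshold. Let the horizon $T\ge d^{20}\Lambda$ be polynomial in $d$. We prove that every learner with polylogarithmically many epochs and polynomially many optimization calls has worst-case regret $\tilde\Omega(d^2\sqrt{T\Lambda})$. This holds even when the whole class has idempotent best responses. We match the bound up to logarithmic factors with $O(\log\log T)$ offline regression calls, without assuming idempotence. If either restriction on the learner is lifted, regret $\tilde O(d\sqrt{T\Lambda})$ is attainable. If both are lifted, $\tilde O(\sqrt{dT\Lambda})$ is attainable.

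## 1 Introduction

In a contextual dueling bandit [2], a learner sees a context, proposes two actions, and observes which one is preferred. Preferences may be cyclic, so the learner is judged by how much an opponent could gain by best-responding to it. For $K$ arms and a realizable class of log-size $\Lambda$, Saha and Krishnamurthy [3] obtain regret $O(\sqrt{KT\Lambda})$ using an online regression oracle, which is updated after every duel.

Saha and Schapire [1] replace that oracle by a few offline fits, as Simchi-Levi and Xu [5] did for reward feedback. They give two guarantees:

- Regret $\tilde O(K\sqrt{T\Lambda})$ for $K$ arms, under an assumption they call idempotent best response (IBR).
- Regret $\tilde O(\sqrt{dT\Lambda})$ for continuous actions in $\mathbb R^d$, when preferences come from linear scores.

They also ask whether offline and online oracles lead to different performance limits.

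A continuous action set must be accessed in some way, and the standard interface is linear optimization. For reward feedback, Zhu, Foster, Langford and Mineiro [7] obtain $\tilde O(d\sqrt{T\Lambda})$ through this interface. That is a factor $\sqrt d$ above the log-determinant method [6] on which [1] builds. Qin and Zhang [8] show that, for linear rewards, few offline calls attain the same dependence on $d$ as online regression. These results suggest that each restriction is mild. We ask:

*What regret is possible when general preferences, continuous actions, few epochs and efficient optimization are all required at once?*

We study skew-symmetric bilinear preferences, which contain both models of [1]. They go back to Fishburn [9]. Lee et al. [10] recently gave upper bounds on regularized regret in this model, for one unknown matrix under a coverage assumption. We know of no published lower bound for the model whose coefficient of $\sqrt{T\Lambda}$ grows faster than the statistical $\sqrt d$.

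| | Exponentially many optimization calls | Polynomially many optimization calls |
|---|---|---|
| Online regression, every round | $\tilde O(\sqrt d)$ | $\tilde O(d)$ |
| Offline regression, polylogarithmically many epochs | $\tilde O(d)$ | $\boldsymbol{\tilde\Theta(d^2)}$ |

Table 1: The coefficient of $\sqrt{T\Lambda}$ in the regret for bilinear preferences. All entries are proved below. The lower bound holds in the parameter range of Theorem 1.

### 1.1 Our contributions

**(1) Warm-Up: Upper bounds.** One exploration routine gives the four upper bounds in Table 1, and none of them needs IBR (Section 4). The bottom right entry shows that our lower bound is tight. The other three extend the methods of [1, 3, 7] and show that neither restriction alone causes it.

**(2) Main Result: The lower bound.**

**Theorem 1 (informal).** *Let $T$ and the number of optimization calls be polynomial in $d$, and let the number of epochs be polylogarithmic. Suppose $\mathrm{polylog}(d)\le\Lambda\le T/d^{20}$. Then every learner has expected regret $\tilde\Omega(d^2\sqrt{T\Lambda})$ on some realizable bilinear instance whose class has log-size at most $\Lambda$ and satisfies IBR.*

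Each restriction alone costs at most a factor $\sqrt d$ over the rate $\sqrt{dT\Lambda}$, yet together they cost $d^{3/2}$. For efficient few-epoch algorithms in this model, the answer to the question of [1] is therefore yes: online regression is better by a factor $d$. The lower bound uses preferences that do not come from scores, so it does not contradict the continuous-action theorem of [1].

**Ideas from earlier work.** Hiding a long spike on a Euclidean ball is the classical obstruction to approximating the diameter of a convex body [11, 12]. Chains of hidden vectors that are revealed one per round come from lower bounds for parallel optimization [13, 14]. Our construction links consecutive spikes through the two arguments of the preference. This squares the attenuation of the signal, and we arrange it so that every member of the class keeps IBR.

## 2 Problem Setup

**Notation.** We identify an action $a\in\mathbb R^d$ with $(1,a)\in\mathbb R^D$, where $D=d+1$, so affine functions of actions are linear. For affine functions $g,h$, write
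$$(g\wedge h)(a,b)=g(a)h(b)-h(a)g(b).$$
This is a skew-symmetric bilinear form. For a matrix $\Gamma$ and a distribution $\pi$ on pairs of actions, let $\|\Gamma\|_\pi^2=\mathbf E_{(a,b)\sim\pi}(a^\top\Gamma b)^2$.

**Setting.** The action set $\mathcal K\subset\mathbb R^d$ is compact and convex. A $D\times D$ matrix $M$ is *admissible* if $M^\top=-M$ and $|a^\top Mb|\le1$ on $\mathcal K\times\mathcal K$. The learner knows a class $\mathcal M$ of maps from contexts to admissible matrices. Contexts $x_t$ are i.i.d. After seeing $x_t$, the learner plays $(a_t,b_t)\in\mathcal K^2$, which produces an outcome
$$o_t\sim\mathrm{Ber}\big(\mu(a_t^\top M^\star(x_t)b_t)\big).$$
The link $\mu$ is either $\mu(z)=(1+z)/2$ or the sigmoid.

**Assumption 1 (Realizability).** $M^\star\in\mathcal M$.

**Objective: Best-Response Regret.** Let $z_t$ be the mean of $(a_t+b_t)/2$ given the past and $x_t$. The regret is
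$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbf E_{x_t}\Big[\max_{a\in\mathcal K}a^\top M^\star(x_t)z_t\Big].$$
A simplex with the linear link gives Objective (1) of [1]. Forms $\langle\phi(x),a-b\rangle$ with the sigmoid link give their Objective (2), averaged over the learner's draw.

**Definition 1 (IBR, Assumption 3 of [1]).** A class satisfies IBR on $\mathcal K$ if, for every $M\in\mathcal M$ and every context $x$, each best response $a'$ to any mixed strategy is unbeaten: $a^\top M(x)a'\le0$ for all $a\in\mathcal K$.

## 3 A Primer on the Oracles

**Optimization oracle.** The learner accesses $\mathcal K$ only by submitting a vector $\theta$ and receiving a maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal K$. We use two published facts.

- **(F1)** [15] If $\mathcal K$ spans $\mathbb R^D$, then $O(D^2\log D)$ calls find a basis inside $\mathcal K$ in which every point of $\mathcal K$ has coordinates in $[-2,2]$.
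- **(F2)** [16] There is a deterministic algorithm for online linear optimization over $\mathcal K$ that makes one call per step. Over $n$ steps its regret is $O(G\,\mathrm{diam}(\mathcal K)\,n^{3/4})$ against any reward vectors of norm at most $G$.

**Offline regression oracle.** Given $n$ i.i.d. duels, it returns a map $\widehat M$ with admissible values. With probability at least $1-\delta$, on a fresh duel from the same distribution,
$$\mathbf E\big(a^\top(\widehat M-M^\star)(x)\,b\big)^2\le\mathcal E_{\rm off}(\delta,n).$$
Both links have slope at least $1/6$ on $[-1,1]$. So for a finite class, least squares gives $\mathcal E_{\rm off}(\delta,n)=O(\ln(|\mathcal M|/\delta)/n)$ [5].

**Online regression oracle.** Before each duel it supplies an admissible $\widehat M_t(x_t)$, and
$$\mathbf E\sum_t\big(a_t^\top(\widehat M_t-M^\star)(x_t)\,b_t\big)^2\le\mathcal E_{\rm on},$$
where we take $\mathcal E_{\rm on}\ge1$. For a finite class, exponential weights gives $\mathcal E_{\rm on}=O(\ln|\mathcal M|)$ [19]. Here one uses the square loss for the linear link and the logistic loss for the sigmoid. Both are exp-concave and strongly convex on $[-1,1]$.

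**Definition 2 ($(B,Q)$-learner).** On every run, a $(B,Q)$-learner makes at most $Q$ optimization calls and reads the accumulated outcomes at most $B-1$ times. It may choose these times adaptively, and they divide the run into at most $B$ *epochs*. It may randomize, inspect $\mathcal M$, and compute without limit.

Any algorithm that uses outcomes only through $B-1$ regression calls has at most $B$ epochs. Both algorithms of [1] are of this kind.

## 4 Warm-Up: An Algorithm for General Bilinear Preferences

We first pass to the affine hull of $\mathcal K$, which $O(d)$ calls determine. By (F1), we may then assume $e_1,\dots,e_D\in\mathcal K\subset[-2,2]^D$. Admissible matrices now have entries in $[-1,1]$. Fix an effort parameter $g\in\{1,\dots,D\}$ and set
$$\kappa=16D\lceil D/g\rceil,\qquad J=\lceil\log_2(1+2T)\rceil\ge2.$$

**Key Algorithmic Ideas.** As in [1], we seek a correlated distribution on pairs that is almost unbeatable and also covers every pair. The next lemma constructs one by linear optimization.

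**Lemma 2 (Solver).** *Given an admissible $\widehat M$ and $\lambda\ge1/T$, a deterministic routine with $5^g\,\mathrm{poly}(d,T)$ calls returns an affine function $h\ge1$ on $\mathcal K$ and a distribution $\pi$ on pairs. Both marginals of $\pi$ equal a distribution $p$ with mean $z$. For all $a,b\in\mathcal K$, matrices $\Gamma$ and vectors $e$,*
$$2a^\top\widehat Mz/\lambda+h(a)\le3J,\tag{1}$$
$$(a^\top\Gamma b)^2\le64\kappa^2\big(h(a)+h(b)\big)\|\Gamma\|_\pi^2,\tag{2}$$
$$\langle e,a\rangle^2\le16\kappa\,h(a)\,\mathbf E_{a'\sim p}\langle e,a'\rangle^2.\tag{3}$$

The proof is in Appendix A. An action with large $h$ is poorly covered, but the current policy beats it by a wide margin. The next policy might not. We therefore keep a small share of each earlier policy, which preserves enough of that margin and makes IBR unnecessary.

**Algorithm 1.** The inputs are epoch lengths $n_1,\dots,n_B$ summing to $T$ and a confidence level $\delta$.

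1. For $m\ge2$, put $\mathcal E_m=\mathcal E_{\rm off}(\delta/B,n_{m-1})$ and $\lambda_m=\max\{\kappa\sqrt{\mathcal E_m/J},\,1/T\}$. Put $\lambda_1=\max\{\lambda_2,1\}$ and $\widehat M_1=0$.
2. At the start of epoch $m\ge2$, fit $\widehat M_m$ to the data of epoch $m-1$.
3. On context $x$ in epoch $m$, let $(h_j,\pi_j,z_j)$ be the solver's output for $(\widehat M_j(x),\lambda_j)$, for each $j\le m$. Draw the duel from
$$P_m(x)=\frac1{W_m}\sum_{j\le m}\frac{2^{j-m}}{\lambda_j}\pi_j,\qquad W_m=\sum_{j\le m}\frac{2^{j-m}}{\lambda_j}.$$

### 4.1 Performance Guarantees

**Theorem 3.** *Under Assumption 1, each of the following holds with $5^g\,\mathrm{poly}(d,T)$ optimization calls.*

*(a) If $\mathcal E_m$ is nonincreasing in $m$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\Big(n_1+J+\kappa\sqrt J\sum_{m\ge2}n_m\sqrt{\mathcal E_m}\Big).$$

*(b) With an online regression oracle, expected regret $O(\sqrt{\kappa JT\mathcal E_{\rm on}})$ is attainable.*

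**Corollary 4.** *If $\ln|\mathcal M|\le\Lambda$ with $\Lambda\ge1$, the four upper bounds in Table 1 hold in expectation. The offline ones use $O(\log\log T)$ epochs.*

*Proof.* The choice $g=1$ gives $\kappa=O(d^2)$, and $g=D$ gives $\kappa=O(d)$. In (a), take $\delta=1/T$ and the schedule $n_m=\lceil T^{1-2^{-m}}\rceil$ of [20], truncated at time $T$. It has $O(\log\log T)$ epochs and satisfies $n_m/\sqrt{n_{m-1}}\le2\sqrt T$. ∎

## 5 Regret Analysis: Proof of Theorem 3

Fix a context $x$ and write $M=M^\star(x)$. Since $\lambda_m$ is nonincreasing, $1/\lambda_m\le W_m\le2/\lambda_m$. In particular, $\pi_m$ has weight at least $1/2$ in $P_m$. Let $\bar z_m$ be the mean action under $P_m$, and define
$$F_m(a)=2W_m\,a^\top M\bar z_m,\qquad Z_m=\max_{a\in\mathcal K}\big(F_m(a)+h_m(a)\big).$$
Then $F_m(a)=\frac12F_{m-1}(a)+2a^\top Mz_m/\lambda_m$. The regret of $P_m$ at $x$ is at most $\lambda_mZ_m/2$.

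**Lemma 5 (Epochwise recursion).** *For $m\ge2$, let $\Gamma=M-\widehat M_m(x)$ and $U=3J+2560\kappa^2\|\Gamma\|^2_{P_{m-1}}/\lambda_m^2$. Then $Z_m\le0.6\,Z_{m-1}+1.15\,U$.*

*Proof.* Abbreviate $h=h_{m-1}$, $Z=Z_{m-1}$, $z=z_m$ and $\bar z=\bar z_{m-1}$. Apply (1) in epoch $m$ and (2) in epoch $m-1$, with $\|\Gamma\|^2_{\pi_{m-1}}\le2\|\Gamma\|^2_{P_{m-1}}$. The AM–GM inequality gives, for every $a\in\mathcal K$,
$$2a^\top Mz/\lambda_m+h_m(a)\le U+\tfrac1{20}\big(h(a)+h(z)\big).\tag{4}$$

We next bound $h(z)$. Skew-symmetry gives $F_{m-1}(\bar z)=0$, so $h(\bar z)\le Z$. It also gives
$$-F_{m-1}(z)=W_{m-1}\lambda_m\cdot2\bar z^\top Mz/\lambda_m,$$
where $W_{m-1}\lambda_m\le2$. Using (4) at $a=\bar z$,
$$h(z)\le Z-F_{m-1}(z)\le Z+2U+\tfrac1{10}\big(Z+h(z)\big).$$
Hence $h(z)\le2Z+3U$.

Finally, add $\frac12F_{m-1}(a)$ to (4) and use $\frac12F_{m-1}(a)+\frac1{20}h(a)\le Z/2$. This gives $Z_m\le Z/2+U+(2Z+3U)/20$. ∎

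*Proof of Theorem 3(a).* Given the past, the duels within an epoch are i.i.d. So all regression guarantees hold with probability at least $1-\delta$, and then $\mathbf E_xU\le2563J$ in every epoch. By (1) and $\lambda_1\ge1$, we have $Z_1\le3J+2$. Lemma 5 gives $\mathbf E_xZ_m\le3\cdot2563J$ by induction. Thus epoch $m\ge2$ costs $O(n_m\lambda_mJ)$, and epoch 1 costs at most $n_1$. ∎

*Proof of Theorem 3(b).* In round $t$, run the solver on $\widehat M_t(x_t)$ and draw both actions independently from $p$. Let $\Gamma=(M^\star-\widehat M_t)(x_t)$. By (1), by (3) with $e=\Gamma z$, and by Jensen's inequality,
$$a^\top M^\star(x_t)z\le\tfrac\lambda2\big(3J-h(a)\big)+\sqrt{16\kappa h(a)}\,\|\Gamma\|_{p\otimes p}\le\tfrac32J\lambda+\frac{8\kappa}\lambda\|\Gamma\|_{p\otimes p}^2.$$
Sum over $t$ as in [4], and take $\lambda=\sqrt{\kappa\mathcal E_{\rm on}/(JT)}\ge1/T$. ∎

## 6 Main Result: The Lower Bound

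**Theorem 6.** *Let $\ell=\ln(d(Q+2T))$, and suppose*
$$d\ge2^{13}B^2\ell,\qquad\Lambda\ge4B\ell,\qquad T\ge d^{20}\Lambda.$$
*For either link, there are a context distribution and a class $\mathcal M$ with $\ln|\mathcal M|\le\Lambda$ such that the following holds. For every $(B,Q)$-learner there are an action set $\mathcal K\subset\mathbb R^d$, an exact optimization oracle for it, and $M^\star\in\mathcal M$, such that $\mathcal M$ is admissible and satisfies IBR on $\mathcal K$, and*
$$\mathbf E\,\mathrm{Reg}_T\ge2^{-30}\,\frac{d^2\sqrt{T\Lambda}}{B^{11/2}\,\ell^2}.$$

**Corollary 7.** *Let $T$ and $Q$ be polynomial in $d$, with $T\ge d^{20}\Lambda$.*

*(a) Let $B$ be polylogarithmic in $d$, let $\Lambda\ge4B\ell$, and let $B$ and $Q$ suffice to run Algorithm 1 as in Corollary 4 with $g=1$. Then the minimax regret of $(B,Q)$-learners is $\tilde\Theta(d^2\sqrt{T\Lambda})$, with or without IBR.*

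*(b) For $\Lambda\ge d$, matching the online rate $\tilde O(d\sqrt{T\Lambda})$ requires $\tilde\Omega(d^{2/11})$ epochs.*

Both parts follow directly from Theorem 6 and Corollary 4.

**Key Ideas of the Construction.** Ignore factors of $B$ and $\ell$. A spike $Rv$ of length $R\approx\sqrt d$ on a unit ball is invisible to optimization calls made without knowledge of $v$. The coordinate $\xi=\langle\cdot,v\rangle/R$ equals $1$ at the spike, but is only about $1/d$ at actions chosen without that knowledge.

We use $B$ spikes and the preference $\varepsilon\sum_j\xi_j\wedge\xi_{j-1}$. Until spike $j-1$ is found, the signal about spike $j$ has size $\varepsilon/d^2$. So for horizons up to $d^4/\varepsilon^2$, each epoch reveals at most one new spike, and the last one is never played. The resulting regret is $\varepsilon T\approx d^2\sqrt T$. The other parts of the construction enforce IBR and fit many contexts into one action set.

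### 6.1 The Hard Instances

Put $N=(d(Q+2T))^2$, so that $\ln N=2\ell$. Let $L=2^k$ be the largest power of two with $BL\ln N\le\Lambda$. Set
$$n=\Big\lfloor\frac d{2B}\Big\rfloor-1,\qquad R^2=\frac n{16B\ln N},\qquad\eta=R^{-2},\qquad\varepsilon=\frac{R^4}{2^{12}B}\sqrt{\frac{L\ln N}T}.$$
The hypotheses of Theorem 6, together with $L\le\Lambda\le T\le e^\ell$, give
$$1\le k\le\frac d2,\qquad64\le\frac d{128B^2\ell}\le R^2\le d,\qquad\varepsilon\le\frac1{2^{12}Bd^8}.\tag{5}$$

A *word* is a string over $[N]$ whose length is between $1$ and $B$. We write $\alpha^j$ for the prefix of $\alpha$ of length $j$.

**Lemma 8 (Codebook).** *There are unit vectors $v_\beta\in\mathbb R^n$, one for each word, such that:*

*(i) $|\langle v_\beta,v_{\beta'}\rangle|<1/R$ whenever $\beta\ne\beta'$;*

*(ii) for every $y\in\mathbb R^n$, fewer than $n$ words satisfy $|\langle y,v_\beta\rangle|>\|y\|/R$.*

The proof is in Appendix B.

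**Contexts and coordinates.** Contexts are uniform on $\{0,1\}^k$. An action has the form
$$a=\big(u;(c_1,y_1),\dots,(c_B,y_B)\big),\qquad u\in\mathbb R^k,\quad c_j\in\mathbb R,\quad y_j\in\mathbb R^n.$$
We call $(c_j,y_j)$ *block $j$*. At most $d$ coordinates are used, and the rest are zero.

**The action set.** For $\alpha\in[N]^B$ and $0\le q<j\le B$, let
$$C_{q,j}=\big\{y:\ \|y\|\le1,\ |\langle y,v_\beta\rangle|\le1/R\text{ for all words }\beta\text{ of length }j\text{ beginning with }\alpha^{q+1}\big\}.$$
For $0\le q\le B$, the *piece* $K(\alpha,q)$ is the product over blocks $j$ of the sets
$$\begin{cases}\{(1,Rv_{\alpha^j})\}&\text{if }j\le q\quad\text{(a spike)},\\ \{1\}\times C_{q,j}&\text{if }j=q+1,\\ \{(0,0)\}\cup\big(\{1\}\times C_{q,j}\big)&\text{if }j>q+1.\end{cases}$$

An instance assigns a word $\alpha(x)\in[N]^B$ to each context. Its *generators* are the points of the sets $\{x\}\times K(\alpha(x),q)$, over all $x$ and $q$. The action set $\mathcal K$ is their convex hull.

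The oracle returns a maximizing generator. It breaks ties by the smallest $x$ in a fixed order, then by the smallest $q$, and then by the least norm in each block.

**The preferences.** Given a context $x$ and a word $\alpha\in[N]^B$, define the affine functions
$$f=\sum_{i:x_i=0}u_i+\sum_{i:x_i=1}(1-u_i),\qquad w=8\eta+2f,\qquad\xi_j=\langle y_j,v_{\alpha^j}\rangle/R\quad(1\le j\le B).$$
Set $\xi_0=1$ and $\xi_{B+1}=0$, and define
$$s_{x,\alpha}=\frac{1\wedge f}{4k}+\varepsilon\sum_{j=1}^B\Big[\xi_j\wedge\xi_{j-1}+(4\xi_j-c_j)\wedge w\Big].\tag{6}$$
The class $\mathcal M$ has one member for each assignment of words to contexts, so $\ln|\mathcal M|\le BL\ln N\le\Lambda$. The true member $M^\star$ uses the same assignment as $\mathcal K$.

Relative to $x$, call a generator *local* if $u=x$, and *foreign* otherwise. Then $f=0$ on local generators and $1\le f\le k$ on foreign ones.

On $\mathcal K$ we have $|\xi_j|\le c_j\le1$ for $1\le j\le B$, and $0<w\le3k$. So the $\varepsilon$-term of (6) has absolute value at most $32kB\varepsilon\le1/(16k)$. Hence $|s_{x,\alpha}|\le1/2$ on $\mathcal K^2$ for every $\alpha$, and the class is admissible.

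## 7 Analysis of the Hard Instances: Proof of Theorem 6

Throughout this section, fix a context $x$ and write $\alpha=\alpha(x)$.

### 7.1 The Whole Class Satisfies IBR

**Lemma 9.** *For every $\beta\in[N]^B$ there is an action $a'\in\mathcal K$ that is the unique maximizer of $s_{x,\beta}(\cdot,b)$ for every $b\in\mathcal K$.*

IBR follows. The action $a'$ is the only best response to any mixed strategy, and $s_{x,\beta}(a,a')\le s_{x,\beta}(a',a')=0$ for all $a$.

*Proof.* In this proof, $s=s_{x,\beta}$ and the functions $\xi_j$ are defined from $\beta$. Let $r$ be the length of the longest common prefix of $\alpha$ and $\beta$.

Let $a'$ be the local point with spikes in blocks $j\le r$, with $(1,v_{\beta^{r+1}})$ in block $r+1$ if $r<B$, and with $(0,0)$ in all later blocks. It belongs to piece $r$ by Lemma 8(i). By bilinearity, it suffices to prove $s(a',b)>s(a,b)$ for generators $b$ and $a\ne a'$.

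If $a$ is foreign, the first term of (6) favors $a'$ by at least $1/(4k)$. The $\varepsilon$-term changes by at most $1/(8k)$, so the claim holds.

For local $a$, put $\omega=w(b)$ and $\gamma_j=\xi_{j-1}(b)-\xi_{j+1}(b)+4\omega$. Expanding (6),
$$s(a,b)=\mathrm{const}(b)+\varepsilon\sum_j\big(\gamma_j\xi_j(a)-\omega c_j(a)\big).$$

We record three facts about a local generator in piece $q$.

- $\xi_j=1$ for $j\le\min(q,r)$.
- If $q<r$, then $\beta$ begins with $\alpha^{q+1}$, so $|\xi_j|\le\eta$ for all $j>q$.
- $|\xi_j|\le1/R$ for all $j>r$. For a spike this is Lemma 8(i).

We claim that
$$\gamma_j\ge3\omega\quad(j\le r+1),\qquad|\gamma_j|\le\tfrac34R\omega\quad(j\ge r+2).\tag{7}$$
If $b$ is foreign, then $|\xi_{j-1}(b)-\xi_{j+1}(b)|\le2\le\omega$, and both bounds follow from $R\ge8$.

Now let $b$ be local and in piece $q$, so $\omega=8\eta$. Take $j\le r+1$. If $j-1\le q$, then $\xi_{j-1}(b)=1\ge\xi_{j+1}(b)$. Otherwise $q<j-1\le r$, and both values have magnitude at most $\eta$. Either way $\gamma_j\ge3\omega$. For $j\ge r+2$, the difference has magnitude at most $2/R=R\omega/4$, and $4\omega\le R\omega/2$. This proves (7).

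We now compare the summands $\gamma_j\xi_j-\omega c_j$ at $a$ and at $a'$, in each block where the two points differ.

- *Block $j\le r$.* Here $a$ has no spike, so it loses at least $\min\{\gamma_j-\omega,\ \gamma_j(1-\eta)\}\ge2\omega$.
- *Block $j\ge r+2$.* Here $c_j(a)=1$, so $a$ loses at least $\omega-\frac34\omega>0$.
- *Block $r+1$, with $c_{r+1}(a)=1$.* Here $\xi_{r+1}(a)<1/R=\xi_{r+1}(a')$, so $a$ loses strictly.
- *Block $r+1$, equal to $(0,0)$.* Here $a$ gains less than $\omega$. But then $a$ lies in a piece $q<r$, so it loses at least $2\omega$ in block $r$.

The total loss is strictly positive. ∎

From now on, $\xi_j$ and $s=s_{x,\alpha}$ refer to the true word. Its best action $a^\star$ carries all $B$ spikes. The sum $\sum_j(\xi_j\wedge\xi_{j-1})(a^\star,b)$ telescopes to $1-\xi_B(b)$. Each remaining summand of (6) equals $3w(b)-8\eta(4\xi_j(b)-c_j(b))$, which is nonnegative. Therefore
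$$s(a^\star,b)\ge\frac{f(b)}{4k}+\varepsilon\big(1-\xi_B(b)\big)\qquad\text{for all }b\in\mathcal K,\tag{8}$$
and both terms on the right are nonnegative.

### 7.2 Undiscovered Spikes Stay Hidden

Split queries into blocks in the same way as actions. A query or action *hits* a word $\beta$ of length $j$ if its component $y_j$ satisfies $|\langle y_j,v_\beta\rangle|>\|y_j\|/R$. By Lemma 8(ii), each vector hits fewer than $nB\le d$ words. Call a vector *$j$-blind* if it hits no word beginning with $\alpha^j$.

**Lemma 10.** *Fix the words of all contexts other than $x$.*

*(a) There is a map $O_j(\theta;\alpha^{j-1})$, defined for every query $\theta$, that equals the oracle's answer whenever $\theta$ is $j$-blind.*

*(b) If $a\in\mathcal K$ is $j$-blind, then $|\xi_i(a)|\le\min\{w(a)/4,\ 1/R\}$ for all $i\ge j$.*

*Proof.* (a) Define $O_j$ by deleting the local pieces $q\ge j$ and replacing each $C_{j-1,i}$ by the unit ball. Keep the same tie-breaking. The resulting sets depend on $\alpha$ only through $\alpha^{j-1}$.

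Let $\theta$ be $j$-blind, and let $\theta_i$ denote its $y_i$-component. For $i\ge j$, the least-norm maximizer of $\theta_i$ over the unit ball is $\theta_i/\|\theta_i\|$, or $0$ if $\theta_i=0$. By blindness, this point lies in $C_{j-1,i}$. So the replacement does not change the answer from piece $j-1$.

Blindness also gives $\langle\theta_i,Rv_{\alpha^i}\rangle\le\|\theta_i\|$ for $i\ge j$. Moreover, whenever $(0,0)$ is available in a block of a piece $q\ge j$, it is available in that block of piece $j-1$. So piece $j-1$ is at least as good as every later piece, block by block. The tie-breaking rule therefore never selects a deleted piece.

(b) Let $\nu=\langle y_i,v_{\alpha^i}\rangle$. Blindness gives $|\nu|\le\|y_i\|/R\le1$, so $|\xi_i(a)|\le1/R$.

Write $a$ as a convex combination of generators. The foreign ones have total weight at most $f(a)$. Hence the component of $y_i$ orthogonal to $v_{\alpha^i}$ has norm at most $1+Rf(a)$. Blindness now yields
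$$R^2\nu^2\le\nu^2+(1+Rf(a))^2.$$
Thus $|\nu|\le2(1+Rf(a))/R$, and $|\xi_i(a)|\le2\eta+2f(a)/R\le w(a)/4$. ∎

### 7.3 One Spike per Epoch

*Proof of Theorem 6.* Draw the words of all contexts independently and uniformly. Condition on the words of the contexts other than $x$, and define
$$\rho_x=\mathbf E\sum_{t:x_t=x}\tfrac12\big(s(a^\star,a_t)+s(a^\star,b_t)\big).$$
We show that $\rho_x>\varepsilon T/(8L)$. Suppose otherwise. Then (8) gives
$$\mathbf E\sum_{t:x_t=x}\big(f(a_t)+f(b_t)\big)\le k\varepsilon T/L.\tag{9}$$
Let $\mathcal B$ be the event that, for some $j$, a query or action of epoch $j$ is not $j$-blind.

**Step 1: a reference experiment.** Let $\mathbb P$ denote the real experiment. Define $\mathbb P^\circ$ by running the same learner with two changes in each epoch $j$:

- Queries are answered by $O_j$.
- Outcomes at context $x$ use $s^{(j)}$, obtained from (6) by replacing $\xi_i$ with $0$ for every $i>j$.

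To define $\mathbb P^\circ$ for actions outside $\mathcal K$, clip the argument of $\mu$ to $[-1/2,1/2]$ at every context. Clipping has no effect on $\mathcal K$.

Under $\mathbb P^\circ$, everything the learner has seen during epoch $j$ depends on $\alpha$ only through $\alpha^{j-1}$. So the $j$-th letter of $\alpha$ is still uniform given that view and $\alpha^{j-1}$. A vector hits at most $d$ words, so a vector issued in epoch $j$ fails to be $j$-blind with conditional probability at most $d/N$. There are at most $Q+2T$ vectors, which gives
$$\mathbb P^\circ(\mathcal B)\le d(Q+2T)/N=e^{-\ell}.$$

**Step 2: the two experiments are close.** Stop both experiments when the first offending vector is issued. Compare the joint laws of $\alpha$, the learner's seed and the stopped transcript. By Lemma 10(a), the oracle answers agree before the stop. Only the outcome distributions at context $x$ differ.

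For a duel $(a,b)$ of epoch $j$ before the stop, Lemma 10(b) gives
$$|s-s^{(j)}|(a,b)=\varepsilon\Big|\sum_{i>j}\big(\xi_i\wedge\xi_{i-1}+4\xi_i\wedge w\big)(a,b)\Big|\le3\varepsilon B\,w(a)\,w(b).$$

Both links are $\frac12$-Lipschitz, and all outcome probabilities lie in $[1/4,3/4]$. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The duel then contributes divergence at most
$$12\varepsilon^2B^2w(a)^2w(b)^2\le6\varepsilon^2B^2\big(w(a)^4+w(b)^4\big).$$

On $\mathcal K$ we have $w^4\le2^{15}\eta^4+2^7k^3f$, and (5) gives $k^4\varepsilon\le\eta^4$. By the chain rule and (9), the stopped laws satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le6\varepsilon^2B^2\frac TL\big(2^{16}\eta^4+2^7k^4\varepsilon\big)\le2^{19}\varepsilon^2B^2\eta^4\frac TL=\frac\ell{16}.$$

By data processing, this divergence is at least $\mathbb P(\mathcal B)\,\ell-\ln2$. Since $\ell\ge9$, we obtain $\mathbb P(\mathcal B)\le1/4$.

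**Step 3: the regret.** Outside $\mathcal B$, Lemma 10(b) gives $\xi_B\le1/R\le1/8$ for every action played. By (8), each visit to $x$ then costs at least $7\varepsilon/8$.

Let $T_x$ be the number of visits to $x$. Since $T\ge L$, we have $\mathbf ET_x^2\le2(T/L)^2$. Cauchy–Schwarz gives $\mathbf E[T_x\mathbf 1_{\mathcal B}]\le T/(\sqrt2L)$. Hence
$$\rho_x\ge\frac78\Big(1-\frac1{\sqrt2}\Big)\frac{\varepsilon T}L>\frac{\varepsilon T}{8L},$$
which contradicts our supposition.

Now average over the other words and sum over the $L$ contexts. The expected regret, averaged over instances, is at least $\varepsilon T/8$, so some instance attains this value. Finally, $L\ln N\ge\Lambda/(2B)$ and (5) give
$$\frac{\varepsilon T}8=\frac{R^4\sqrt{TL\ln N}}{2^{15}B}\ge2^{-30}\,\frac{d^2\sqrt{T\Lambda}}{B^{11/2}\ell^2}.\qquad∎$$

## 8 Perspectives

For bilinear preferences, learners with few epochs and polynomially many optimization calls have minimax regret $\tilde\Theta(d^2\sqrt{T\Lambda})$ in the range of Corollary 7. IBR does not change this rate. Only online regression's frequent updates, or some equally adaptive use of the outcomes, let an efficient learner follow the chain of spikes to its end.

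**Future Work.** The result leaves three questions open.

- The exponent $11/2$ of $B$ and the horizon condition $T\ge d^{20}\Lambda$ are not optimized. The exact tradeoff for polynomially many epochs is open.
- The lower bound counts the times at which outcomes are read. It does not cover algorithms that react to raw outcomes between regression calls.
- The lower bound concerns oracle access to $\mathcal K$. We do not know whether explicitly described action sets force the same rate under a standard complexity assumption.

## A Appendix for Section 4: Proof of Lemma 2

Step 1 combines determinant ascent [18], reweighting by the gap [7], and nets on coordinate blocks [12]. Step 3 plays a no-regret learner against approximate best responses [17].

**Step 1: a design at one scale.** Let $h$ be affine with $1\le h\le1+2T$ on $\mathcal K$, and let $a_0\in\mathcal K$ be a known point with $h(a_0)=1$. Given $H\ge1$, we construct a distribution $q$, with $\Sigma=\mathbf E_q\,aa^\top$, such that
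$$\mathbf E_qh\le2H,\qquad\|a\|^2_{\Sigma^{-1}}\le\kappa\big(1+h(a)/H\big)^2\quad\text{for all }a\in\mathcal K.\tag{10}$$

Split the coordinates into $\lceil D/g\rceil$ groups of size at most $g$. Let $\mathcal N$ be the union of $\frac12$-nets of the unit spheres of these groups. Then $|\mathcal N|\le D5^g$, and every $v\in\mathbb R^D$ satisfies
$$\max_{e\in\mathcal N}\langle e,v\rangle\ge\frac{\|v\|}{2\sqrt{\lceil D/g\rceil}}.$$

Write $\hat a=a/(1+h(a)/H)$. Maintain a distribution $\nu$, initially uniform on $e_1,\dots,e_D$, and let $V=\mathbf E_\nu\,\hat a\hat a^\top$. For each $e\in\mathcal N$, one call maximizes the affine function
$$\langle V^{-1/2}e,a\rangle-2\sqrt D\,\big(1+h(a)/H\big).$$

If some maximizer $a$ has positive value, then $\|\hat a\|^2_{V^{-1}}>4D$. In that case replace $\nu$ by $(1-\frac1{2D})\nu+\frac1{2D}\delta_a$. This multiplies $\det V$ by at least $3(1-\frac1{2D})^D\ge3/2$. The determinant is initially at least $(D(2+2T)^2)^{-D}$ and never exceeds $4^D$. So there are $O(D\log(DT))$ updates.

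At termination, the net property gives $\|\hat a\|_{V^{-1}}^2\le\kappa$ for every $a\in\mathcal K$. Let $q$ put mass $\nu(a)/(1+h(a)/H)^2$ on each $a$, and the remaining mass on $a_0$. Then $\Sigma\succeq V$ and $\mathbf E_qh\le1+H/4$. This proves (10).

**Step 2: all scales.** Let $q_i$ be the design for $H=2^i$, for $1\le i\le J$, and let $\Sigma_i$ be its second-moment matrix. Define
$$\pi[h]=\sum_{i=1}^J2^{-i}\,q_i\otimes q_i+2^{-J}\delta_{(a_0,a_0)}.$$
Its two marginals coincide, and the mean of $h$ under them is at most $2J+1$.

Given $a,b\in\mathcal K$, choose $i$ with
$$\max\{h(a),h(b)\}\le2^i\le2\max\{h(a),h(b)\}.$$
By (10), both $\|a\|^2_{\Sigma_i^{-1}}$ and $\|b\|^2_{\Sigma_i^{-1}}$ are at most $4\kappa$. Hence
$$(a^\top\Gamma b)^2\le16\kappa^2\big\|\Sigma_i^{1/2}\Gamma\Sigma_i^{1/2}\big\|_F^2=16\kappa^2\|\Gamma\|^2_{q_i\otimes q_i}\le32\kappa^2\big(h(a)+h(b)\big)\|\Gamma\|^2_{\pi[h]}.$$
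Choosing $i$ with $b=a$ likewise gives $\langle e,a\rangle^2\le4\kappa\,e^\top\Sigma_ie$. So $(h,\pi[h])$ satisfies (2) and (3) with the constants halved.

**Step 3: making the design almost unbeatable.** Run the algorithm of (F2). When it proposes $b_i\in\mathcal K$, set
$$h_i(a)=1+\frac1\lambda\Big(\max_{a'\in\mathcal K}a'^\top\widehat Mb_i-a^\top\widehat Mb_i\Big).$$
This function meets the requirements of Step 1. Let $z_i$ be the mean action of $\pi[h_i]$, and give the algorithm the reward function $a\mapsto a^\top\widehat Mz_i$. After $I=\mathrm{poly}(d,T)$ steps its average regret is at most $\lambda$:
$$\frac1I\sum_i(a-b_i)^\top\widehat Mz_i\le\lambda\qquad\text{for all }a\in\mathcal K.\tag{11}$$

The function $a\mapsto a^\top\widehat Mb_i+\lambda h_i(a)$ is constant on $\mathcal K$. Evaluating it at $z_i$ gives
$$a^\top\widehat Mb_i+\lambda h_i(a)\le z_i^\top\widehat Mb_i+(2J+1)\lambda.\tag{12}$$

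The solver outputs
$$h=\frac1I\sum_ih_i,\qquad\pi=\frac1{2I}\sum_i\big(\pi[h_i]+\delta_{(b_i,b_i)}\big),\qquad z=\frac1{2I}\sum_i(z_i+b_i).$$
Average (12) over $i$ and add (11). The terms $z_i^\top\widehat Mb_i$ and $b_i^\top\widehat Mz_i$ cancel by skew-symmetry. What remains is
$$2a^\top\widehat Mz+\lambda h(a)\le(2J+2)\lambda\le3J\lambda,$$
which is (1).

For (2) and (3), take square roots of the bounds from Step 2, average over $i$, and apply Cauchy–Schwarz. The designs $\pi[h_i]$ carry half the mass of $\pi$, which doubles the constants. ∎

## B Appendix for Section 6: Proof of Lemma 8

Let $W$ be the number of words. Then $2W\le N^{2B}$, so $n/R^2\ge8\ln(2W)$. Draw the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$.

By Hoeffding's inequality, (i) fails with probability at most $W^2e^{-n/(2R^2)}\le1/16$.

If (ii) fails, then some signed sum $S$ of $n$ distinct codewords has $\|S\|>n/R$. Fix the words and the signs. The coordinates $S_i$ are independent and 1-sub-Gaussian, so $\mathbf Ee^{S_i^2/4}\le\sqrt2$. Markov's inequality gives
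$$\Pr\big(\|S\|>n/R\big)\le2^{n/2}e^{-n^2/(4R^2)}\le2^{n/2}(2W)^{-2n}.$$
There are at most $(2W)^n$ choices of words and signs. So (ii) fails with probability at most $(\sqrt2/(2W))^n<1/2$.

Both properties therefore hold simultaneously with positive probability. ∎
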